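\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nid}{N_{i\bullet}}
\newcommand{\ndj}{N_{\bullet j}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{model}{Model}

\title{One pass estimates of variance components with oracle accuracy in large unbalanced crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large crossed data set with $N$ observations in $R$ rows and $C$ columns is most conveniently read once, with $O(R+C)$ numbers kept in memory. The moment estimates of Gao and Owen meet that budget, and their main theorem asserts that the error variance is then estimated as accurately as if the errors were observed. We show that this assertion fails. Under its hypotheses the variance can decay as slowly as $N^{-4/5}$ instead of $N^{-1}$.

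We give new unbiased estimates, also computed in one pass with $O(N)$ time and $O(R+C)$ space. They attain the asserted variance whenever $(R+C)/N\to0$, for every pattern of observations and every order of arrival. The row and column components reach their oracle variances too, when the harmonic mean row and column sizes diverge. For Gaussian data these conditions are necessary for any unbiased method, whatever its cost. Four moments suffice, and the same pass yields asymptotically exact confidence intervals.
\end{abstract}

\section{Introduction}

Logs of ratings, purchases and clicks are indexed by two factors at once, such as a customer and a product. Most combinations never occur, a few levels are extremely popular, and the records arrive in an order that the analyst did not choose. For such data we would like a method that looks at each record once and stores a few numbers per level. This paper asks how much statistical accuracy that restriction costs. We work with the model of Gao and Owen (2016), cited below as GO.

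\begin{model}\label{mod}
Crossed random effects with two factors:
\begin{equation}
Y_{ij}=\mu+a_i+b_j+e_{ij}.
\end{equation}
The $a_i$, $b_j$ and $e_{ij}$ form three independent IID families with mean zero, variances $\sigma_A^2,\sigma_B^2,\sigma_E^2$ and finite fourth moments.
\end{model}

Each cell is observed at most once, and $Z_{ij}\in\{0,1\}$ indicates the observed cells. There are $N$ of them, with $\nid\ge1$ in row $i$ and $\ndj\ge1$ in column $j$, in $R$ rows and $C$ columns. The target is $\theta=(\sigma_A^2,\sigma_B^2,\sigma_E^2)^\tran$. We write $V_A=\var(a_i^2)=\sigma_A^4(\kappa_A+2)$, where $\kappa_A$ is the kurtosis, and define $V_B$ and $V_E$ in the same way. Our one standing assumption on the pattern is
\begin{equation}\label{eq:delta}
\delta\equiv(R+C)/N\le1/2.
\end{equation}

An oracle who saw the effects and errors could average their squares, getting variances
\begin{equation}\label{eq:oraclevar}
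V_A/R,\qquad V_B/C,\qquad V_E/N.
\end{equation}
For their one pass moment estimates, Theorem 4.2 of GO gives the leading variances
\begin{equation}\label{eq:govar}
V_A\sum_i\nid^2/N^2,\qquad V_B\sum_j\ndj^2/N^2,\qquad V_E/N,
\end{equation}
under eight conditions on the pattern. The first two exceed~\eqref{eq:oraclevar} by factors that can be arbitrarily large. For the Netflix counts reported by GO those factors are about $10$ and $3$. The third formula turns out to be incorrect.

Our first goal is to attain~\eqref{eq:oraclevar} within the same budget. Theorem~\ref{thm:main} gives an unbiased, randomized, one pass estimate $\tilde\theta$, with finite sample bounds on its distance from the oracle. In particular,
\begin{equation}\label{eq:headline}
\var(\tilde\sigma_E^2)=\frac1N\Bigl(V_E+O\bigl(\sqrt\delta\log(1/\delta)\bigr)\Bigr)
\end{equation}
uniformly over patterns and orders of arrival. Similarly $R\,\var(\tilde\sigma_A^2)\to V_A$ whenever $R$ and the harmonic mean row size diverge. The pattern need not be balanced, random or connected, and $N$, $R$ and $C$ need not be known in advance.

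Our second goal is inference. We prove a central limit theorem and obtain consistent standard errors in the same pass, where GO use a second one.

The paper proceeds as follows. Section~\ref{sec:go} shows what goes wrong with the ordinary moment estimates. Section~\ref{sec:notation} sets out notation. Section~\ref{sec:est} constructs the new estimates and states the main theorem. Section~\ref{sec:lower} shows that our conditions for oracle accuracy are necessary, as is memory linear in $R+C$. Section~\ref{sec:conc} lists what remains open, and the proofs are in the appendix, Section~\ref{sec:app}. First we place the results among earlier work.

The estimates of GO are a form of Method I of Henderson (1953). Gao and Owen (2020) extend them to regression, prove consistency, and anticipate a central limit theorem for the variance components. Henderson's Method III removes the effects exactly, but it needs a least squares fit with $R+C$ parameters. So do the leave-out estimates of Kline et al.\ (2020). The closest statistical result that we know is by Lyu et al.\ (2024). They show that maximum likelihood and REML are equivalent to the oracle in complete balanced tables, allowing covariates and interactions.

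On the computational side, collapsed Gibbs sampling (Papaspiliopoulos et al., 2020), backfitting (Ghosh et al., 2022) and conjugate gradients (Pandolfi et al., 2024) have linear cost under balance, spectral or random design conditions. They all return to the data repeatedly. Ippel et al.\ (2016) give a streaming EM algorithm for one random factor. We know of no earlier method that attains~\eqref{eq:oraclevar} on general crossed patterns in one pass with $O(R+C)$ space.

Several of our tools are old. The recursion in Section~\ref{sec:err} is dual averaging (Nesterov, 2009) with a step size for each coordinate, as in Duchi et al.\ (2011). Its energy inequality adapts the analysis of the LMS filter by Hassibi et al.\ (1996). Estimating a variance from one step prediction errors is familiar from recursive residuals (Brown et al., 1975), and estimating traces with random signs is due to Hutchinson (1989). What we add is control of the fluctuations of the resulting sums of squares for every pattern and order, including a logarithmic bound on the total influence of any one level.

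\section{Ordinary moment estimates for large crossed data}\label{sec:go}

Let $U_a$ and $U_b$ be the within row and within column sums of squares, and let $U_e$ be $N$ times the sum of squares about the grand mean. Put
\[
p_A=\sum_i\nid^2/N^2,\qquad p_B=\sum_j\ndj^2/N^2,\qquad\gamma=1-p_A-p_B+1/N.
\]
Because $\nid\le C$ and $\ndj\le R$, we have $p_A+p_B\le\delta$, and so $1/2\le\gamma\le1$. The moment equations of GO have the unbiased solution $\hat\theta$ given by
\begin{equation}\label{eq:go}
\begin{gathered}
\hat\sigma_E^2=\frac1\gamma\Bigl(\frac{(1-p_B)U_a}{N-R}+\frac{(1-p_A)U_b}{N-C}-\frac{U_e}{N^2}\Bigr),\\
\hat\sigma_A^2=\frac{U_b}{N-C}-\hat\sigma_E^2,\qquad
\hat\sigma_B^2=\frac{U_a}{N-R}-\hat\sigma_E^2.
\end{gathered}
\end{equation}
Theorem 4.2 of GO asserts~\eqref{eq:govar} with relative error $O(\delta_0)$, where $\delta_0$ is the largest of
\begin{gather*}
\max_i\frac{\nid}N,\quad\max_j\frac{\ndj}N,\quad\frac RN,\quad\frac CN,\quad
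\frac N{\sum_i\nid^2},\quad\frac N{\sum_j\ndj^2},\\
\frac{\sum_{ij}Z_{ij}\ndj/\nid}{\sum_i\nid^2},\quad\text{and}\quad
\frac{\sum_{ij}Z_{ij}\nid/\ndj}{\sum_j\ndj^2}.
\end{gather*}
Since $\delta\le2\delta_0$, their hypothesis $\delta_0\to0$ implies $\delta\to0$.

\begin{thm}\label{thm:counter}
Let the data follow Model~\ref{mod}.
\begin{enumerate}
\item[(a)] If $R=C=n$ and every row and column has $d\ge4$ observations, then $\delta_0=1/d$ and
\[
N\,\var(\hat\sigma_E^2)\ge V_E+4\sigma_A^2\sigma_B^2(1-d/n).
\]
\item[(b)] If the pattern consists of two complete $m^2\times m^3$ tables with no level in common, where $m\ge2$, then $\delta_0=1/m$ and
\[
\var(\hat\sigma_E^2)\ge\frac{\sigma_A^4}4\Bigl(\frac2N\Bigr)^{4/5}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Section~\ref{pf:counter}.\end{proof}

The difficulty lies in the last step of the asymptotic argument in GO. Terms of order $p_A+p_B$ cancel there, and their remainders need not be small next to $1/N$. Their simulations used Gaussian data with $\theta=(2,1/2,1)^\tran$ and a quarter of the cells observed. For a regular pattern of that kind the bound in (a) is $5$, while $V_E=2$. This agrees with their finding that $\hat\sigma_E^2$ was less accurate than maximum likelihood.

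\section{Notation and assumptions}\label{sec:notation}

The data arrive as records $(i_t,j_t,Y_t)$ for $t=1,\dots,N$, with errors $e_t$. The pattern and the order are fixed but arbitrary. We charge unit cost for an arithmetic operation, a logarithm, a square root, a random sign, or access to the values stored for one level. A \emph{level} $v$ is a row or a column. It has $N_v$ records and its effect is $\beta_v$.

The row variance will be estimated from a nonempty set $\mathcal I$ of rows with $\nid\ge2$, and the column variance from a similar set $\mathcal J$. By default they contain all such rows and columns. Smaller sets may be chosen from the counts once the pass is over. Let $n_A=|\mathcal I|$, $n_B=|\mathcal J|$ and $n_E=N$. The oracle estimates are
\[
\theta_A^\circ=\frac1{n_A}\sum_{i\in\mathcal I}a_i^2,\qquad
\theta_B^\circ=\frac1{n_B}\sum_{j\in\mathcal J}b_j^2,\qquad
\theta_E^\circ=\frac1N\sum_te_t^2.
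\]
With $\ell(x)=(1+\log x)^2$, our error terms are
\begin{equation}\label{eq:eta}
\eta_A=\frac1{n_A}\Bigl(\ell(n_A)+\sum_{i\in\mathcal I}\frac{\ell(\nid)}{\nid}\Bigr),
\qquad
\eta_E=\frac1N\sum_v\sqrt{N_v}\,(1+\log N_v),
\end{equation}
and $\eta_B$, defined by symmetry. Each $\eta_k$ is at least $1/n_k$. Also $\eta_A,\eta_B\le3$, because $\ell(x)/x<3/2$ for $x\ge1$. The function $\sqrt x(1+\log x)$ is concave for $x\ge1$, and the $R+C$ counts $N_v$ have mean $2/\delta$. Therefore
\begin{equation}\label{eq:jensen}
\eta_E\le\sqrt{2\delta}\,\bigl(1+\log(2/\delta)\bigr).
\end{equation}

We put $\tau^4=\max(\e a_i^4,\e b_j^4,\e e_{ij}^4)$. The letter $K$ denotes an absolute constant that may change from line to line. For a matrix $L$, the operator, Frobenius and Schatten $4$-norms are $\|L\|$, $\|L\|_F$ and $\|L\|_4=\|LL^\tran\|_F^{1/2}$.

A \emph{set of probes} consists of three artificial responses on the observed pattern,
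\[
Y_t^A=a^*_{i_t},\qquad Y_t^B=b^*_{j_t},\qquad Y_t^E=e^*_t,
\]
where the starred variables are independent uniform signs, independent of the data. Each probe follows Model~\ref{mod} with $\tau=1$ and with $\theta=\theta^\circ$ equal to a coordinate vector. Generating the probes during the pass requires storing one sign per level.

\section{One pass estimates of variance components}\label{sec:est}

We first build a preliminary estimate $\check\theta$ that is close to $\theta^\circ$, and then remove its bias.

\subsection{Statistics for the row and column variances}\label{sec:row}

Row means are noisy copies of $\mu+a_i$, and their noise is correlated through shared columns. We reduce that correlation by subtracting running column means, weighted so that no row has much total weight. Suppose that record $t$ is the $m_t$th in its row, and define
\begin{equation}\label{eq:adjust}
\omega_t=\frac1{m_t\ell(m_t)},\qquad
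\Omega_t=1+\sum_{s<t:\,j_s=j_t}\omega_s,\qquad
\xi_t=Y_t-\frac1{\Omega_t}\sum_{s<t:\,j_s=j_t}\omega_sY_s.
\end{equation}
For $i\in\mathcal I$, let $x_i$ be the mean of $Y_t$ over the records of row $i$ with $m_t$ odd. Let $y_i$ and $u_i$ be the means of $\xi_t$ and of $1/\Omega_t$ over those with $m_t$ even. Let $\Lambda$ be diagonal with entries $1+\log\min(\nid,n_A)$, and let $P$ be the orthogonal projection onto the span of $\Lambda\one$ and $\Lambda^{-1}u$. Set
\begin{equation}\label{eq:rowest}
\check\sigma_A^2=\frac1{n_A}(\Lambda x)^\tran(I-P)(\Lambda^{-1}y).
\end{equation}
Adding $\mu$ to the data adds $\mu\one$ to $x$ and $\mu u$ to $y$, which leaves~\eqref{eq:rowest} unchanged. Exchanging rows and columns gives $\check\sigma_B^2$.

\begin{lemma}\label{lem:row}
Under Model~\ref{mod}, $\e(\check\sigma_k^2-\theta_k^\circ)^2\le K\tau^4\eta_k/n_k$ for $k\in\{A,B\}$.
\end{lemma}
\begin{proof}See Section~\ref{pf:row}.\end{proof}

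\subsection{A statistic for the error variance}\label{sec:err}

Call a record \emph{retained} if its row and its column have both appeared earlier. There are $N'\ge N-R-C\ge N/2$ retained records. In this subsection $t$ runs over them only, and $v\in t$ means that $v$ is the row or column of record $t$.

If $t$ is the $m$th retained record of level $v$, put $W_{vt}=2\sqrt m$. Each level keeps a total $g_v$, initially zero. At record $t$ we compute
\begin{equation}\label{eq:rec}
r_t=Y_t-\sum_{v\in t}\frac{g_v}{W_{vt}},\qquad\text{and then}\qquad
g_v\gets g_v+r_t\quad\text{for both }v\in t.
\end{equation}
The residual vector $r=r(Y)$ is linear in $Y$. Let $\beta$ hold the effects of the levels with $N_v\ge2$, and let $e'$ hold the retained errors. When $\mu=0$,
\begin{equation}\label{eq:D}
r=e'+D_1\beta+D_2e'
\end{equation}
for nonrandom matrices $D_1$ and $D_2$, with $D_2$ strictly lower triangular. The next lemma is the main step of our analysis.

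\begin{lemma}\label{lem:energy}
For every pattern and order, $\diag(2\sqrt{N_v})-D_1^\tran D_1$ is positive semidefinite, and
\[
(D_1^\tran D_1)_{vv}\le36(1+\log N_v),\qquad
\|D_2\|\le1,\qquad
\|D_2\|_F^2\le\sum_v\sqrt{N_v}.
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:energy}.\end{proof}

The lemma does not say that the recursion converges to the least squares fit, and the bias of $\|r\|^2/N'$ can far exceed $N^{-1/2}$. It does imply that $\|r\|^2-\|e'\|^2$ fluctuates little about its mean, and we can measure that mean with probes.

Let $\Pi$ project onto the orthogonal complement of $r(\one)$, a vector whose first entry is $1$. Then
\[
S(Y)=\|\Pi r(Y)\|^2=\|r(Y)\|^2-\frac{(r(\one)^\tran r(Y))^2}{\|r(\one)\|^2}
\]
does not depend on $\mu$, and it is a function of three running sums. Using one set of probes, define
\begin{equation}\label{eq:errest}
\check\sigma_E^2=\frac{S(Y)-S(Y^A)\check\sigma_A^2-S(Y^B)\check\sigma_B^2}{\max(S(Y^E),N'/2)}.
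\end{equation}
In this formula $\check\sigma_A^2$ and $\check\sigma_B^2$ always use the default sets $\mathcal I$ and $\mathcal J$.

\begin{lemma}\label{lem:err}
Under Model~\ref{mod} and~\eqref{eq:delta}, $\e(\check\sigma_E^2-\theta_E^\circ)^2\le K\tau^4\eta_E/N$.
\end{lemma}
\begin{proof}See Section~\ref{pf:err}.\end{proof}

\subsection{Variances of the new estimators}

Draw a second, independent set of probes. Apply the map $Y\mapsto\check\theta(Y)$ to each of them, still using the first set inside~\eqref{eq:errest}. Let $I+\hat\Psi$ be the $3\times3$ matrix with the three results as its columns. Our final estimate is
\begin{equation}\label{eq:final}
\tilde\theta=(\tilde\sigma_A^2,\tilde\sigma_B^2,\tilde\sigma_E^2)^\tran=\check\theta-\hat\Psi\hat\theta,
\end{equation}
with $\hat\theta$ from~\eqref{eq:go}. All expectations include the randomness in the probes.

\begin{thm}\label{thm:main}
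Let the data follow Model~\ref{mod}, on any pattern with $N\ge2(R+C)$ and in any order. Then $\tilde\theta$ is unbiased for $\theta$, and it can be computed in one pass with $O(N)$ time and $O(R+C)$ space. There is an absolute constant $K$ such that, for $k\in\{A,B,E\}$,
\begin{equation}\label{eq:close}
\e(\tilde\sigma_k^2-\theta_k^\circ)^2\le K\tau^4\frac{\eta_k}{n_k}
\end{equation}
and
\begin{equation}\label{eq:var}
\Bigl|\var(\tilde\sigma_k^2)-\frac{V_k}{n_k}\Bigr|\le K\tau^4\frac{\eta_k}{n_k}.
\end{equation}
\end{thm}
\begin{proof}See Section~\ref{sec:algo} for the cost and Section~\ref{pf:main} for the rest.\end{proof}

Equations~\eqref{eq:var} and~\eqref{eq:jensen} give~\eqref{eq:headline}. For the other components, let $H_A=R^{-1}\sum_i1/\nid$ be the reciprocal of the harmonic mean row size.

\begin{cor}\label{cor:row}
Fix the three distributions, with $V_A>0$.
\begin{enumerate}
\item[(a)] With the default $\mathcal I$, if $R\to\infty$ and $H_A\to0$, then $\eta_A\to0$ and $R\,\var(\tilde\sigma_A^2)\to V_A$.
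\item[(b)] With $\mathcal I=\{i:\nid\ge\log(1/\delta)\}$, if $\delta\to0$, then $\eta_A\to0$ and
\[
\var(\tilde\sigma_A^2)\le V_A\frac{\sum_i\nid^2}{N^2}\bigl(1+O(\delta\log^2\delta)\bigr).
\]
\end{enumerate}
The same statements hold for columns.
\end{cor}
\begin{proof}See Section~\ref{pf:cor}.\end{proof}

Part (b) covers patterns in which many rows stay small. Thus $\delta\to0$ alone is enough to match or improve all three leading terms in~\eqref{eq:govar}.

\subsection{Kurtoses and confidence intervals}

We estimate the fourth moments by
\[
\tilde\mu_{A,4}=\frac1{n_A}\sum_{i\in\mathcal I}(x_i-\bar x)^4,\qquad
\tilde\mu_{E,4}=\frac1{N'}\sum_t(\Pi r(Y))_t^4,
\]
and the column counterpart $\tilde\mu_{B,4}$. Here $\bar x$ is the mean of the $x_i$. Put $\tilde V_k=\tilde\mu_{k,4}-\tilde\sigma_k^4$.

\begin{thm}\label{thm:clt}
Fix the three distributions, and take any sequence of patterns and orders satisfying~\eqref{eq:delta}. For those $k$ with $V_k>0$ and $\eta_k\to0$, we have $\tilde V_k\to V_k$ in probability, and the statistics
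\[
(n_k/\tilde V_k)^{1/2}(\tilde\sigma_k^2-\sigma_k^2)
\]
converge jointly in distribution to independent standard normal variables.
\end{thm}
\begin{proof}See Section~\ref{pf:clt}.\end{proof}

\subsection{Summary of the algorithm}\label{sec:algo}

The pass carries eight responses: the data, the constant $\one$ and six probes. For each record and each response it does the following.
\begin{enumerate}
\item Update the sums in~\eqref{eq:adjust}, the sums defining $x_i$, $y_i$ and $u_i$, and their column counterparts.
\item If the record is retained, apply~\eqref{eq:rec} and update the sums defining $S$.
\end{enumerate}
It also updates the counts, the sums and sums of squares needed for~\eqref{eq:go}, and the five sums $\sum_tr_t(Y)^pr_t(\one)^{4-p}$, $0\le p\le4$, needed for $\tilde\mu_{E,4}$.

This is a bounded amount of work per record and of storage per level. Since $P$ has rank at most two, the estimates and their standard errors then take $O(R+C)$ further work. Nothing in the pass depends on future records, so it can be stopped and resumed at any time.

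\section{Lower bounds}\label{sec:lower}

The conditions $\delta\to0$ and $H_A\to0$ cannot be removed by spending more on computation. This follows from a standard information calculation.

\begin{thm}\label{thm:cr}
Suppose that the effects and errors are Gaussian with positive variances. There is a $c>0$, depending only on $\theta$, such that all unbiased estimates $T_A$ of $\sigma_A^2$ and $T_E$ of $\sigma_E^2$, randomized or not, satisfy
\[
R\,\var(T_A)\ge V_A(1+cH_A)\qquad\text{and}\qquad N\,\var(T_E)\ge V_E(1+c\delta).
\]
\end{thm}
\begin{proof}See Section~\ref{pf:cr}.\end{proof}

Consider Gaussian data with $R,C\to\infty$ and $\delta\le1/2$. If any unbiased method attains one of the variances~\eqref{eq:oraclevar} asymptotically, then $\tilde\theta$ with the default sets attains it too.

Next we consider space. An algorithm with $M$ bits has at most $2^M$ states between records. It may know the pattern and use fresh random numbers, and its output depends on the data only through its final state.

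\begin{thm}\label{thm:mem}
Let $R=C=n\ge d\ge4$. Let the data arrive in $d$ rounds, where round $k$ contains the $n$ cells $(i,i+k\bmod n)$. Suppose that a one pass algorithm with $M$ bits estimates $\sigma_E^2$ with mean squared error at most $L/N$ in every Gaussian model with $\mu=0$ and total variance $1$. If $N>16L$, then $M\ge n/(16Ld)$.
\end{thm}
\begin{proof}See Section~\ref{pf:mem}.\end{proof}

For fixed $\delta=2/d$, even the rate $1/N$ therefore requires a number of bits proportional to $R+C$. Our algorithm uses a number of words proportional to $R+C$.

\section{Conclusion}\label{sec:conc}

When rows and columns are large, reading the data only once and in an arbitrary order costs nothing to first order. The computational budget of the ordinary moment estimates is enough for oracle variances and valid confidence intervals.

We have not determined the second order term for $\sigma_E^2$. The best relative excess variance in one pass lies between orders $\delta$ and $\sqrt\delta\log(1/\delta)$ for Gaussian data, so we do not recover the $O(\delta_0)$ remainder stated by GO. Our relative errors also carry the factor $\tau^4/V_k$, which matters when one component is much smaller than the others. We have not optimized constants or run simulations, and we make no claim of superiority at moderate sample sizes.

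Like GO, we assume that the pattern is not informative about the responses. We need the same of the order. A file sorted by row, by column or by popularity is covered, while one sorted by response is not.

\section*{References}
{\small\parindent=0pt\parskip=3pt

Brown, R. L., Durbin, J., and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{J. Roy. Statist. Soc. B}, 37.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.

Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12.

Gao, K. and Owen, A. B. (2016). Efficient moment calculations for variance components in large unbalanced crossed random effects models. arXiv:1602.00346. Published in \emph{Electron. J. Statist.}, 11 (2017). Statements and numbering here refer to the arXiv version.

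Gao, K. and Owen, A. B. (2020). Estimation and inference for very large linear mixed effects models. \emph{Statist. Sinica}, 30.

Ghosh, S., Hastie, T., and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. \emph{Ann. Statist.}, 50.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 44.

Henderson, C. R. (1953). Estimation of variance and covariance components. \emph{Biometrics}, 9.

Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 18.

Ippel, L., Kaptein, M. C., and Vermunt, J. K. (2016). Estimating random-intercept models on data streams. \emph{Comput. Statist. Data Anal.}, 104.

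Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica}, 88.

Lyu, Z., Sisson, S. A., and Welsh, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.

Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120.

Pandolfi, A., Papaspiliopoulos, O., and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

Papaspiliopoulos, O., Roberts, G. O., and Zanella, G. (2020). Scalable inference for crossed random effects models. \emph{Biometrika}, 107.

West, D. H. D. (1979). Updating mean and variance estimates: an improved method. \emph{Comm. ACM}, 22.
\par}

\section{Appendix}\label{sec:app}

None of $\hat\theta$, $\check\theta$ and $\tilde\theta$ depends on $\mu$, so we take $\mu=0$. The vector $z$ collects the effects and errors that appear in the data.

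\subsection{Quadratic forms}

Let $Q$ be a nonrandom square matrix, not necessarily symmetric. The variables $z_m^2$ and $z_mz_{m'}$, $m<m'$, are mutually uncorrelated. Hence
\begin{equation}\label{eq:qf}
\begin{split}
\var(z^\tran Qz)&=\sum_mQ_{mm}^2\var(z_m^2)+\sum_{m<m'}(Q_{mm'}+Q_{m'm})^2\,\e z_m^2\,\e z_{m'}^2\\
&\le2\tau^4\|Q\|_F^2,
\end{split}
\end{equation}
and
\begin{equation}\label{eq:qcov}
\cov(z_m^2,z^\tran Qz)=Q_{mm}\var(z_m^2).
\end{equation}
The sum $\sum_m|Q_{mm}|$ is at most the sum of the singular values of $Q$, so
\begin{equation}\label{eq:qmean}
|\e z^\tran Qz|\le\tau^2\sqrt{\mathrm{rank}(Q)}\,\|Q\|_F.
\end{equation}
Finally, expanding the fourth power gives $\e(c^\tran z)^4\le3\tau^4\|c\|^4$ for a fixed vector $c$. For a fixed matrix $L$ it follows that
\begin{equation}\label{eq:fourth}
\e\sum_m(Lz)_m^4\le3\tau^4\sum_m(LL^\tran)_{mm}^2\le3\tau^4\|L\|_4^4.
\end{equation}

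\subsection{Proof of Theorem~\ref{thm:counter}}\label{pf:counter}

The values of $\delta_0$ follow by substitution. In (b) we have $N=2m^5$, $\nid=m^3$ and $\ndj=m^2$, and the last of the eight ratios is the largest.

We apply the equality in~\eqref{eq:qf} to $\hat\sigma_E^2$ and keep only some terms. By unbiasedness the $N$ coefficients of the $e_t^2$ sum to $1$, so these terms contribute at least $V_E/N$.

The statistic $U_a$ contains no row effects and $U_b$ contains no column effects. The product $a_ib_j$ therefore enters only through $U_e=N\sum_tY_t^2-(\sum_tY_t)^2$. Its coefficient in $\hat\sigma_E^2$ is $-2(Z_{ij}-\nid\ndj/N)/(\gamma N)$. In case (a),
\[
\sum_{ij}(Z_{ij}-\nid\ndj/N)^2=\sum_{ij}(Z_{ij}-d/n)^2=N(1-d/n),
\]
and the claim follows from $\gamma\le1$.

In case (b), take rows $i$ and $i'$ from different tables. They share no column, so $a_ia_{i'}$ also enters only through $U_e$. Its coefficient is $2m^6/(\gamma N^2)=1/(2\gamma m^4)$. The $m^4$ such pairs contribute at least $\sigma_A^4/(4m^4)$, and $m^4=(N/2)^{4/5}$.

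\subsection{Proof of Lemma~\ref{lem:row}}\label{pf:row}

By symmetry we need only treat rows. Write
\[
(a_i)_{i\in\mathcal I}=Tz,\qquad x=(T+X)z,\qquad y=(T+L)z.
\]
The weights in any one row satisfy
\begin{equation}\label{eq:wsum}
\sum_{t:\,i_t=i}\omega_t\le1+\int_1^\infty\frac{dm}{m\ell(m)}=2.
\end{equation}

\emph{Rows of $X$ and $L$.} Row $i$ of $X$ has $2\lceil\nid/2\rceil$ nonzero entries, each equal to $1/\lceil\nid/2\rceil$. Its squared norm is at most $4/\nid$. For $L$ we use
\begin{equation}\label{eq:xi}
\xi_t=a_{i_t}+e_t+\frac{b_{j_t}}{\Omega_t}-\frac1{\Omega_t}\sum_{s<t:\,j_s=j_t}\omega_s(a_{i_s}+e_s).
\end{equation}
The value $y_i$ averages $k=\lfloor\nid/2\rfloor\ge\nid/3$ of these, all from different columns. In $y_i-a_i$, the squared coefficients of the column effects sum to at most $1/k$, and those of the errors to at most $2/k$. The coefficients of the other row effects have absolute values at most $2/k$, by~\eqref{eq:wsum}, and these absolute values sum to at most $1$. Thus row $i$ of $L$ has squared norm at most $5/k\le15/\nid$.

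No cell is repeated, so $i_s\ne i_t$ in~\eqref{eq:xi}, and the odd and even records of row $i$ lie in different columns. The $i$th rows of $T$, $X$ and $L$ therefore have pairwise disjoint supports.

\emph{An operator bound.} We show that $F=\Lambda^{-1}(T+L)$ has $\|F\|^2\le48$. Let $z$ be any real vector and fix a column $j$. For its records put $f_t=a_{i_t}+e_t$ and
\[
c_t=\frac1{\Omega_t}\Bigl(-b_j+\sum_{s<t:\,j_s=j}\omega_sf_s\Bigr),\qquad
c_t^+=\frac{\Omega_tc_t+\omega_tf_t}{\Omega_t+\omega_t}.
\]
Then $\xi_t=f_t-c_t$. The updating identity for a weighted sum of squares (West, 1979) reads
\[
\Omega_tc_t^2+\omega_tf_t^2-(\Omega_t+\omega_t)(c_t^+)^2
=\frac{\Omega_t\omega_t}{\Omega_t+\omega_t}\xi_t^2.
\]
The right side is at least $\omega_t\xi_t^2/2$, because $\omega_t\le1\le\Omega_t$. At the next record of the column, $\Omega$ and $c$ equal $\Omega_t+\omega_t$ and $c_t^+$. The left side therefore telescopes, starting from $b_j^2$. Summing over columns and using~\eqref{eq:wsum},
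\[
\sum_t\omega_t\xi_t^2\le2\sum_jb_j^2+4\sum_t\omega_t(a_{i_t}^2+e_t^2)\le8\|z\|^2.
\]
Every record of row $i$ has $\omega_t\ge1/(\nid\ell(\nid))$, so Jensen's inequality gives
\[
\sum_{i\in\mathcal I}\frac{y_i^2}{\ell(\nid)}\le3\sum_t\omega_t\xi_t^2\le24\|z\|^2.
\]
This bounds the part of $\|Fz\|^2$ from rows with $\nid\le n_A$. The remaining rows of $L$ have total squared norm at most $15$. Their part of $\|Fz\|^2$ is at most $(1+\sqrt{15})^2\|z\|^2\le24\|z\|^2$. Hence $\|F\|^2\le48$.

\emph{Combination.} We have $n_A(\check\sigma_A^2-\theta_A^\circ)=z^\tran(Q_1-Q_2)z$, where
\[
Q_1=T^\tran L+X^\tran(T+L),\qquad Q_2=(T+X)^\tran\Lambda PF.
\]
The disjoint supports make the diagonal of $Q_1$ zero, and $Q_2$ has rank at most two. Moreover
\[
\|Q_1\|_F\le\|L\|_F+\|\Lambda X\|_F\|F\|,\qquad
\|Q_2\|_F\le\bigl(\sqrt2\|\Lambda\|+\|\Lambda X\|_F\bigr)\|F\|.
\]
Here $\|\Lambda\|^2\le\ell(n_A)$, while $\|L\|_F^2$ and $\|\Lambda X\|_F^2$ are each at most $15\sum_{i\in\mathcal I}\ell(\nid)/\nid$. So $\|Q_1\|_F^2+\|Q_2\|_F^2\le Kn_A\eta_A$. Now~\eqref{eq:qf} and~\eqref{eq:qmean} give $\e(z^\tran(Q_1-Q_2)z)^2\le K\tau^4n_A\eta_A$, as required.

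\subsection{Proof of Lemma~\ref{lem:energy}}\label{pf:energy}

Here $t$ ranges over retained records, and $\beta$ and $e'$ are arbitrary real vectors. For $v\in t$, using the value of $g_v$ just before record $t$, define
\[
w_{vt}=\beta_v-g_v/W_{vt},\qquad w_{vt}^+=w_{vt}-r_t/W_{vt}.
\]
Put $\Delta_t=\sum_{v\in t}w_{vt}$ and $\lambda_t=\sum_{v\in t}1/W_{vt}\le1$. Then $r_t=\Delta_t+e_t$ and $\Delta=D_1\beta+D_2e'$.

\emph{The energy inequality.} Expanding the squares,
\begin{equation}\label{eq:step}
\sum_{v\in t}W_{vt}\bigl((w_{vt}^+)^2-w_{vt}^2\bigr)=-2r_t\Delta_t+\lambda_tr_t^2.
\end{equation}
Let $s$ be the retained record of level $v$ just before $t$, and put $h_{vt}=W_{vt}-W_{vs}$. If there is none, take $W_{vs}=w_{vs}^+=0$. In either case $W_{vt}w_{vt}=W_{vs}w_{vs}^++h_{vt}\beta_v$. Combining this with $(w_{vs}^+)^2\ge2w_{vs}^+w_{vt}-w_{vt}^2$ yields
\begin{equation}\label{eq:jump}
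W_{vt}w_{vt}^2-W_{vs}(w_{vs}^+)^2\le h_{vt}(2\beta_vw_{vt}-w_{vt}^2).
\end{equation}
Add up all instances of~\eqref{eq:step} and~\eqref{eq:jump}. The left sides telescope to a nonnegative number. Since $\sum_{t\ni v}h_{vt}\le2\sqrt{N_v}$, we find
\begin{equation}\label{eq:energy}
\sum_t(2r_t\Delta_t-\lambda_tr_t^2)
\le\sum_v\sum_{t\ni v}h_{vt}(2\beta_vw_{vt}-w_{vt}^2)
\le\sum_v2\sqrt{N_v}\,\beta_v^2.
\end{equation}

\emph{Operator bounds.} Because $\lambda_t\le1$, each term on the left of~\eqref{eq:energy} is at least $2r_t\Delta_t-r_t^2=\Delta_t^2-e_t^2$. Taking $e'=0$ shows that $\diag(2\sqrt{N_v})-D_1^\tran D_1$ is positive semidefinite. Taking $\beta=0$ shows that $\|D_2\|\le1$.

\emph{The Frobenius norm of $D_2$.} Take $\beta=0$ and let $e'$ have independent uniform signs. Then $\Delta_t$ is independent of $e_t$, and the expectation of~\eqref{eq:energy} gives $\sum_t(2-\lambda_t)\e\Delta_t^2\le\sum_t\lambda_t$. Thus
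\[
\|D_2\|_F^2=\sum_t\e\Delta_t^2\le\sum_v\sum_{m=1}^{N_v}\frac1{2\sqrt m}\le\sum_v\sqrt{N_v}.
\]

\emph{The influence of one level.} Take $e'=0$, $\beta_v=1$ and all other effects zero. Then $r=\Delta$, and $G\equiv(D_1^\tran D_1)_{vv}=\sum_t\Delta_t^2$. The first inequality in~\eqref{eq:energy} gives
\begin{equation}\label{eq:self}
G\le2\sum_{t\ni v}h_{vt}w_{vt}.
\end{equation}
For $t\ni v$ let $v'=v'(t)$ be the other level of $t$, and suppose that $t$ is the $m$th retained record of $v'$. Since $\beta_{v'}=0$, the value $-w_{v't}$ is a sum of $m-1$ residuals of level $v'$, divided by $2\sqrt m$. By Cauchy--Schwarz,
\[
w_{v't}^2\le\frac14\sum_{s\ni v'}\Delta_s^2.
\]
The levels $v'(t)$ are distinct, because no cell is repeated. They are all columns or all rows, so their sets of records are disjoint. Therefore $\sum_{t\ni v}w_{v'(t)t}^2\le G/4$. From $w_{vt}=\Delta_t-w_{v'(t)t}$ we get
\[
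\Bigl(\sum_{t\ni v}w_{vt}^2\Bigr)^{1/2}\le\frac32\sqrt G.
\]
At the $m$th retained record of $v$ we have $h_{vt}\le2/\sqrt m$, so $\sum_{t\ni v}h_{vt}^2\le4(1+\log N_v)$. Applying Cauchy--Schwarz to~\eqref{eq:self} yields $G\le6\sqrt{(1+\log N_v)G}$. Hence $G\le36(1+\log N_v)$.

\subsection{Proof of Lemma~\ref{lem:err}}\label{pf:err}

In this proof $z=(\beta,e')$, and $n_A$ and $n_B$ have their default values. The three blocks of $z$ then have sizes $n_A$, $n_B$ and $N'$. Put $\Gamma=N\eta_E\ge R+C$ and $D=(D_1\ \ D_2)$.

\emph{The excess sum of squares.} By the two bounds on $D_1$ in Lemma~\ref{lem:energy},
\[
\tr\bigl((D_1^\tran D_1)^2\bigr)\le\tr\bigl(\diag(2\sqrt{N_v})D_1^\tran D_1\bigr)\le72\,\Gamma.
\]
The same lemma gives $\|D_1\|_F^2\le36\,\Gamma$ and $\|D_2\|_4^4\le\|D_2\|_F^2\le\Gamma$. Write $e'=Jz$. Then
\[
\Pi r=e'+D'z,\qquad\text{for}\quad D'=\Pi D-(I-\Pi)J.
\]
The matrix $(I-\Pi)J$ has a single nonzero singular value, equal to $1$. By the triangle inequality,
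\begin{equation}\label{eq:Dprime}
\|D'\|_F^2\le K\Gamma\qquad\text{and}\qquad\|D'\|_4^4\le K\Gamma.
\end{equation}
Consequently
\begin{equation}\label{eq:SQ}
S(Y)=\|e'\|^2+z^\tran Qz,\qquad Q=2J^\tran D'+D'^\tran D',\qquad\|Q\|_F^2\le K\Gamma.
\end{equation}
Let $q=(q_A,q_B,q_E)^\tran$ hold the traces of the diagonal blocks of $Q$. Then $\e z^\tran Qz=q^\tran\theta$, and by Cauchy--Schwarz
\begin{equation}\label{eq:traces}
q_A^2\le Kn_A\Gamma,\qquad q_B^2\le Kn_B\Gamma,\qquad q_E^2\le KN'\Gamma.
\end{equation}

\emph{The probes.} Applying~\eqref{eq:SQ} and~\eqref{eq:qf} to the probes shows that $S(Y^A)$, $S(Y^B)$ and $S(Y^E)-N'$ have means $q_A$, $q_B$ and $q_E$, and variances at most $K\Gamma$. The matrix $I+D_2$ has unit diagonal and norm at most $2$, so
\[
N'+q_E=\|\Pi(I+D_2)\|_F^2\ge N'-4.
\]
Also $N\le RC\le(R+C)^2/4\le N^2/16$, so $N'\ge N/2\ge8$ and $N'+q_E\ge N'/2$. Replacing $S(Y^E)$ by $\bar S=\max(S(Y^E),N'/2)$ therefore cannot move it further from $N'+q_E$. Thus
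\[
\hat q=\bigl(S(Y^A),S(Y^B),\bar S-N'\bigr)^\tran
\]
satisfies $\e\|\hat q-q\|^2\le K\Gamma$. It is independent of the data.

\emph{Combination.} Let $\phi_E=\|e'\|^2/N'$ and $\phi=(\check\sigma_A^2,\check\sigma_B^2,\phi_E)^\tran$. By Lemma~\ref{lem:row} and $\eta_A,\eta_B\le3$, the coordinates of $\phi-\theta$ have mean squares at most $K\tau^4/n_A$, $K\tau^4/n_B$ and $\tau^4/N'$. In particular $\e\|\phi\|^2\le K\tau^4$. From~\eqref{eq:errest} and~\eqref{eq:SQ},
\[
\bar S(\check\sigma_E^2-\phi_E)=(z^\tran Qz-q^\tran\theta)-q^\tran(\phi-\theta)-(\hat q-q)^\tran\phi.
\]
Each of the three terms has mean square at most $K\tau^4\Gamma$. This follows from~\eqref{eq:qf} for the first, from~\eqref{eq:traces} for the second, and from independence for the third. Since $\bar S\ge N/4$, we get $\e(\check\sigma_E^2-\phi_E)^2\le K\tau^4\Gamma/N^2$. Finally,
\[
\e(\phi_E-\theta_E^\circ)^2=V_E\Bigl(\frac1{N'}-\frac1N\Bigr)\le\frac{2\tau^4(R+C)}{N^2}\le\frac{2\tau^4\Gamma}{N^2}.
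\]
These two bounds prove the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\emph{Unbiasedness.} Given the first set of probes, each coordinate of $\check\theta$ is a quadratic form in $z$. Its conditional mean is therefore $(I+\Psi)\theta$, for a matrix $\Psi$ that does not depend on the distributions of the effects and errors. Applying this to the second set of probes shows that $\hat\Psi$ has conditional mean $\Psi$. Since $\hat\theta$ is unbiased and independent of all probes,
\[
\e\tilde\theta=(I+\e\Psi)\theta-(\e\Psi)\theta=\theta.
\]

\emph{Distance from the oracle.} By~\eqref{eq:go}, each coordinate of $\hat\theta$ is a linear combination of $U_a/N$, $U_b/N$ and $U_e/N^2$, with coefficients bounded by $K$. These three forms lie between $0$ and $N^{-1}\sum_tY_t^2$ for every $z$. In that upper bound the coefficients of the $a_i^2$ sum to $1$. It follows that $\e\|\hat\theta\|^2\le K\tau^4$, and that the absolute coefficients of the $a_i^2$ in each coordinate of $\hat\theta$ sum to at most $K$.

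For a probe, $\theta^\circ$ is exactly a coordinate vector. Lemmas~\ref{lem:row} and~\ref{lem:err}, applied to the second set of probes, give
\begin{equation}\label{eq:psi}
\e\hat\Psi_{kl}^2\le K\eta_k/n_k\qquad\text{for all }k,l.
\end{equation}
By independence $\e(\hat\Psi\hat\theta)_k^2\le K\tau^4\eta_k/n_k$. Combining this with the same lemmas for the data proves~\eqref{eq:close}.

\emph{The variance.} Put $\rho=\tilde\sigma_k^2-\theta_k^\circ$. Then
\[
\var(\tilde\sigma_k^2)=V_k/n_k+2\cov(\theta_k^\circ,\rho)+\e\rho^2,
\]
and only the covariance remains to be bounded. Averaging over the probes gives $\e(\rho\mid z)=z^\tran\bar Qz$ for a fixed $\bar Q$. Since $\e\rho=0$ for every $\theta$, each of the three diagonal blocks of $\bar Q$ has trace zero. For $k=E$, equation~\eqref{eq:qcov} then shows that the covariance is zero. For $k=A$ it gives
\[
\cov(\theta_A^\circ,\rho)=\frac{V_A}{n_A}\sum_{i\in\mathcal I}\bar Q_{ii}=-\frac{V_A}{n_A}\sum_{i\notin\mathcal I}\bar Q_{ii},
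\]
where $\bar Q_{ii}$ is the coefficient of $a_i^2$. For $i\notin\mathcal I$ the vector $x$ does not involve $a_i$, so neither $\check\sigma_A^2$ nor $\theta_A^\circ$ contains $a_i^2$. The last sum thus comes from $(\e\hat\Psi)\hat\theta$ alone. By~\eqref{eq:psi} its absolute value is at most $K(\eta_A/n_A)^{1/2}\le K\eta_A$. The case $k=B$ is symmetric, and~\eqref{eq:var} follows.

\subsection{Proof of Corollary~\ref{cor:row}}\label{pf:cor}

For (a), at most $RH_A$ rows have a single record, so $n_A/R\to1$. Since $\ell(x)/x\le Kx^{-1/2}$, Cauchy--Schwarz gives $R^{-1}\sum_i\ell(\nid)/\nid\le K\sqrt{H_A}$. Hence $\eta_A\to0$, and we apply~\eqref{eq:var}.

For (b), the rows in $\mathcal I$ hold $N_{\mathcal I}\ge N(1-\delta\log(1/\delta))$ records. Their number is $n_A\ge N_{\mathcal I}/C$, and their mean size is $\bar N\ge N_{\mathcal I}/R$. Both exceed $1/(2\delta)$ for small $\delta$. Let $f$ be the fraction of $\mathcal I$ with $\nid<\bar N/2$. The function $\ell(x)/x$ eventually decreases to zero, and all rows in $\mathcal I$ have $\nid\ge\log(1/\delta)$. Therefore
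\[
\eta_A\le f\cdot o(1)+O(\delta\log^2\delta).
\]
On the other hand,
\[
\frac{n_A\sum_{i\in\mathcal I}\nid^2}{N_{\mathcal I}^2}
=1+\frac1{n_A}\sum_{i\in\mathcal I}\Bigl(\frac{\nid}{\bar N}-1\Bigr)^2\ge1+\frac f4.
\]
For small $\delta$, equation~\eqref{eq:var} now yields
\[
\var(\tilde\sigma_A^2)\le\frac{V_A}{n_A}\Bigl(1+\frac f4+O(\delta\log^2\delta)\Bigr)
\le V_A\frac{\sum_i\nid^2}{N_{\mathcal I}^2}\bigl(1+O(\delta\log^2\delta)\bigr).
\]
Replacing $N_{\mathcal I}$ by $N$ changes this by a factor $1+O(\delta\log(1/\delta))$.

\subsection{Proof of Theorem~\ref{thm:clt}}\label{pf:clt}

If $\eta_k\to0$ then $n_k\to\infty$, and $\sqrt{n_k}(\tilde\sigma_k^2-\theta_k^\circ)\to0$ in mean square by~\eqref{eq:close}. The three oracle estimates are independent averages of IID variables with finite variance. By the ordinary central limit theorem and Slutsky's lemma, it remains to show that $\tilde\mu_{k,4}$ is consistent.

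For a vector $c$ of length $n$, write $|c|_4=(n^{-1}\sum_mc_m^4)^{1/4}$. By~\eqref{eq:fourth} and~\eqref{eq:Dprime},
\[
\e|\Pi r-e'|_4^4\le K\tau^4\eta_E\to0.
\]
For rows, in the notation of Section~\ref{pf:row},
\[
|x-\bar x\one-Tz|_4\le2|Xz|_4+\Bigl|\frac1{n_A}\sum_{i\in\mathcal I}a_i\Bigr|.
\]
This tends to zero in probability, because $\e|Xz|_4^4\le48\tau^4\eta_A$ by the first inequality in~\eqref{eq:fourth}. The law of large numbers gives $|e'|_4^4\to\e e_{ij}^4$ and $|Tz|_4^4\to\e a_i^4$ in probability. The triangle inequality for $|\cdot|_4$ completes the proof, with columns handled by symmetry.

\subsection{Proof of Theorem~\ref{thm:cr}}\label{pf:cr}

Give the statistician $\mu$, all of the $b_j$, and the variance components not being estimated. The rows of $Y_{ij}-\mu-b_j$ are independent, with covariance matrices $\sigma_E^2I+\sigma_A^2\one\one^\tran$. Put $\pi=\sigma_E^2/(\sigma_A^2+\sigma_E^2)$. The Fisher informations for $\sigma_A^2$ and $\sigma_E^2$ are, respectively,
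\begin{align*}
\frac12\sum_i\frac{\nid^2}{(\sigma_E^2+\nid\sigma_A^2)^2}&\le\frac{R(1-\pi H_A)}{2\sigma_A^4},\quad\text{and}\\
\frac{N-R}{2\sigma_E^4}+\frac12\sum_i\frac1{(\sigma_E^2+\nid\sigma_A^2)^2}&\le\frac{N-(1-\pi)R}{2\sigma_E^4}.
\end{align*}
Revealing the $a_i$ instead gives the second bound with rows and columns exchanged. The result follows from the Cram\'er--Rao inequality, using $V_k=2\sigma_k^4$ and $\max(R,C)\ge\delta N/2$.

\subsection{Proof of Theorem~\ref{thm:mem}}\label{pf:mem}

We follow the information theoretic approach to memory bounds; see for instance Dagan and Shamir (2018). We need the Gaussian strong data processing inequality, for which see Hadar et al.\ (2019). It states that if $(X_i,X_i')$ are IID bivariate normal with correlation $\varrho$, and $U\to X\to X'$ is a Markov chain, then the mutual informations satisfy $I(U;X')\le\varrho^2I(U;X)$.

Put $h=4\sqrt{L/N}<1$. Let $P_0$ and $P_1$ be the Gaussian models with $\theta=(0,0,1)^\tran$ and $\theta=(h,0,1-h)^\tran$. Let $Y^{(k)}$ be round $k$, indexed by rows, and let $U_k$ be the state after that round. Under both models $Y^{(k)}$ is standard normal. Under $P_0$ it is independent of the past.

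Let $\mathcal D_k$ be the Kullback--Leibler divergence of the law of $U_k$ under $P_1$ from its law under $P_0$. Then $\mathcal D_1=0$. Data processing and the chain rule give
\[
\mathcal D_{k+1}\le\mathcal D_k+I(U_k;Y^{(k+1)}),
\]
with the mutual information computed under $P_1$. Let $X$ hold the row totals of the first $k$ rounds. The conditional law of $Y^{(k+1)}$ given those rounds depends only on $X$, so $U_k\to X\to Y^{(k+1)}$ is a Markov chain. The pairs $(X_i,Y_i^{(k+1)})$ are IID normal, with squared correlation $k^2h^2/(k+k(k-1)h)\le kh^2$. Since $I(U_k;X)\le M\log2\le M$, summing over $k<d$ gives $\mathcal D_d\le d^2h^2M/2$.

By Markov's inequality, comparing the output with $1-h/2$ tests $P_0$ against $P_1$ with both error probabilities at most $1/4$. The two laws of $U_d$ are thus at total variation distance at least $1/2$, and Pinsker's inequality gives $\mathcal D_d\ge1/2$. Hence $M\ge1/(d^2h^2)=n/(16Ld)$.

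\end{document}
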